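\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\ww}{\mathbf{w}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Rigidity of Hessian-driven Damping in Inertial Primal Dual Dynamics for Saddle Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the Hessians in the damping terms of an inertial primal dual system can be replaced by approximations. The setting is that of strongly convex-strongly concave problems with bilinear coupling, and each variable has dimension at least two. For constant viscosity, we prove that a damping of the form $\Phi(\nabla^2f)$ gives convergence for all problems and all gradient coefficients if, and only if, $\Phi(H)=\beta H+C$. Every other locally Lipschitz rule creates periodic orbits. Keeping only the diagonal of the Hessian can make an open set of trajectories diverge exponentially, however the parameters are tuned. We also compute the exact relative error that the damping tolerates. Under the accelerated tuning it is of order $\kappa^{-1/2}$, where $\kappa$ is the condition number of the damping. None of these failures occurs without coupling.
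\end{abstract}

\section{Introduction}
This work concerns saddle point problems of the form
\begin{equation}\label{P}
\min_{x\in\R^n}\max_{y\in\R^m}\ \Lag(x,y)=f(x)+\langle Ax,y\rangle-g(y),
\end{equation}
where $f$ and $g$ are strongly convex and $A$ is linear. Recent inertial systems for \eqref{P} use $\nabla^2f$ and $\nabla^2g$ to damp oscillations. We want to know which other matrices can take their place.

\subsection*{Geometric Damping in Minimization}
For the minimization of a single function $\phi$, the system
\begin{equation}\label{DIN}
\ddot x+\alpha\dot x+\beta\nabla^2\phi(x)\dot x+\gamma\nabla\phi(x)=0
\end{equation}
goes back to \cite{AABR}. It was combined with a vanishing viscosity $\alpha/t$ in \cite{APR}, and the Hessian term also arises in high-resolution models of Nesterov's method \cite{Shi}. Additive errors in such systems are studied in \cite{AFK}.

If $\phi$ is strongly convex, convergence does not depend on the damping matrix being a Hessian. The mechanical energy $\frac12\|\dot x\|^2+\gamma\phi(x)$ decreases for every positive semidefinite substitute. One may use the diagonal of the Hessian, which is cheap to store, or its square root, which is suggested by critical damping, or any spectral approximation.

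\subsection*{Geometric Damping in Coupled Systems}
Inertial primal dual systems evaluate the coupling at extrapolated points, as in \cite{Zeng}. We study
\begin{equation}\label{S}\tag{PD-M}
\left\{
\begin{array}{lcl}
\ddot x+\alpha\dot x+M_f\dot x+\gamma\nabla_x\Lag(x,y+\theta\dot y)&=&0,\\[3pt]
\ddot y+\alpha\dot y+M_g\dot y-\gamma\nabla_y\Lag(x+\theta\dot x,y)&=&0,
\end{array}\right.
\end{equation}
where $\alpha,\gamma,\theta>0$ and the symmetric matrices $M_f,M_g$ may vary along the trajectory. Systems with $M_f=0$ and $M_g=0$ are analyzed in \cite{HF,ZXH}. Wang and Peypouquet \cite{WP} take $M_f=\beta_f\nabla^2f(x)$ and $M_g=\beta_g\nabla^2g(y)$. For $\mu$-strongly convex $f$ and $g$, they obtain the rate $\bigO(e^{-\alpha t/2})$ for the primal dual gap \cite[Theorem 15]{WP}, in particular under the accelerated tuning
\begin{equation}\label{tuning}
\alpha=2\sqrt{\mu\gamma_0},\qquad \theta=\frac2\alpha,\qquad \gamma=\gamma_0+\frac{\alpha\beta}2,\qquad \beta=\max(\beta_f,\beta_g),\qquad\gamma_0>0.
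\end{equation}
They also treat vanishing viscosity. Other primal dual systems with explicit or implicit Hessian damping appear in \cite{ZZ,Sun}.

The mechanical energy is no longer monotone for \eqref{S}. The proof in \cite{WP} relies instead on the fact that $\langle\nabla^2f(x)\dot x,x-x^*\rangle$ is the derivative of a Bregman divergence. This property is well known for first order flows. Alvarez, Bolte and Brahic \cite[Theorem 3.1]{ABB} showed that it characterizes Hessian metrics, and Mertikopoulos and Sandholm \cite{MS} used it to prove convergence in monotone games. Hofbauer and Sandholm \cite{HS} showed by example that game dynamics lacking a related integrability property can cycle. These results explain when a particular Lyapunov function is available. They do not decide whether \eqref{S} converges with an approximate Hessian, and we know of no earlier work on this question.

\subsection*{Our contribution}
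We show that the exact Hessian is needed by the dynamics, and not only by the proof.
\begin{itemize}
\item Let $n,m\ge2$, $M_f=\Phi(\nabla^2f(x))$ and $M_g=\Psi(\nabla^2g(y))$. Then \eqref{S} converges for all problems and all $\gamma>0$ exactly when both rules have the form $H\mapsto\beta H+C$. Up to a constant matrix, the damping of \cite{WP} is thus the only possible one (Section \ref{Sec:rules}).

\item If the Hessians are replaced by their diagonals, then for every choice of the parameters, including \eqref{tuning}, there is a problem in $\R^3\times\R^3$ for which an open set of trajectories diverges exponentially (Section \ref{Sec:diag}).

\item For $\mu I\preceq\nabla^2f,\nabla^2g\preceq LI$, we find in closed form the largest relative error in the damping under which convergence is guaranteed. Without an upper bound on the Hessians, arbitrarily small relative errors also destabilize the system of \cite{WP} with vanishing viscosity (Section \ref{Sec:errors}).
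\end{itemize}

Throughout, $f$ and $g$ are strongly convex and of class $C^2$, and $s^*=(x^*,y^*)$ is the saddle point. We set $\xi=1/\theta$ and, for \eqref{S}, we assume that
\[
\alpha>\xi,
\]
which holds under \eqref{tuning}. We write $\Sym^n$, $\Sym^n_+$ and $\Sym^n_{++}$ for the symmetric, positive semidefinite and positive definite matrices, and $\|u\|_G^2=\langle Gu,u\rangle$. A solution $s=(x,y)$ \emph{converges linearly} if $\|s(t)-s^*\|+\|\dot s(t)\|=\bigO(e^{-ct})$ for some $c>0$.

\section{Inexact Damping I: Functions of the Hessian}\label{Sec:rules}
A \emph{damping rule} is a locally Lipschitz map $\Phi:\Sym^n_{++}\to\Sym^n_+$. It is \emph{of Hessian type} if $\Phi(H)=\beta H+C$ for some $\beta\ge0$ and $C\in\Sym^n_+$. This section deals with \eqref{S} when
\begin{equation}\label{rules}
M_f=\Phi(\nabla^2f(x)),\qquad M_g=\Psi(\nabla^2g(y)),
\end{equation}
for two damping rules $\Phi$ and $\Psi$.

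\subsection{Energy Estimations}
As in \cite{WP}, let $F(s)=\Lag(x,y^*)-\Lag(x^*,y)$ be the primal dual gap. It is strongly convex, with $F(s^*)=0$, $\nabla F(s^*)=0$ and $\nabla^2F=\diag(\nabla^2f,\nabla^2g)$. Set
\[
\Delta=s-s^*,\qquad v=\dot s+\xi\Delta,\qquad \Gamma=\alpha I+\diag(M_f,M_g),\qquad J_A(x,y)=(A^*y,-Ax).
\]
The operator $J_A$ is skew-symmetric, and \eqref{S} reads
\begin{equation}\label{S2}
\ddot s+\Gamma\dot s+\gamma\nabla F(s)+\gamma\theta J_Av=0.
\end{equation}
Given a convex $C^2$ function $h$ on $\R^{n+m}$, we compare $\Gamma$ with $G=\alpha I+\nabla^2h(s)$. Define
\[
D_h=\langle\nabla h(s),\Delta\rangle-\big(h(s)-h(s^*)\big)=\int_0^1\tau\langle\nabla^2h(s^*+\tau\Delta)\Delta,\Delta\rangle\,d\tau,\qquad D=\frac\alpha2\|\Delta\|^2+D_h,
\]
and consider the following variant of the energy of \cite{WP}:
\[
W=\frac12\|v\|^2+\gamma F+\xi D-\frac{\xi^2}2\|\Delta\|^2.
\]

\begin{lemma}\label{L:energy}
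Along every solution of \eqref{S}, we have $\dot D=\langle G\dot s,\Delta\rangle$ and
\[
\dot W=-\|\dot s\|_G^2+\xi\|\dot s\|^2-\gamma\xi\langle\nabla F,\Delta\rangle-\langle(\Gamma-G)\dot s,v\rangle.
\]
\end{lemma}

\begin{proof}
The first identity is the chain rule. By \eqref{S2} and $\langle J_Av,v\rangle=0$,
\begin{align*}
\langle\dot v,v\rangle&=\langle\xi\dot s-G\dot s-\gamma\nabla F,\dot s+\xi\Delta\rangle-\langle(\Gamma-G)\dot s,v\rangle\\
&=\xi\|\dot s\|^2+\xi^2\langle\dot s,\Delta\rangle-\|\dot s\|_G^2-\xi\dot D-\gamma\dot F-\gamma\xi\langle\nabla F,\Delta\rangle-\langle(\Gamma-G)\dot s,v\rangle.
\end{align*}
It remains to add the derivatives of the other three terms of $W$.
\end{proof}

\begin{remark}\label{R:hessian}
If $\Gamma=G$, every solution converges linearly. Indeed, $\alpha>\xi$ gives $W\ge\frac12\|v\|^2+\gamma F$ and $\dot W\le-c(\|\dot s\|^2+\|\Delta\|^2)$ with $c>0$. Hence $(s,\dot s)$ is bounded and the solution is global. On bounded sets, $W$ is at most a multiple of $\|\dot s\|^2+\|\Delta\|^2$, so $W$ decays exponentially.
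\end{remark}

\begin{remark}\label{R:uncoupled}
If $A=0$, linear convergence only requires that $\Gamma$ be uniformly positive definite, and bounded along bounded trajectories. The function $\frac12\|\dot s\|^2+\gamma F$ has derivative $-\|\dot s\|_\Gamma^2$, so the trajectory is bounded. After adding a small multiple of $\langle\dot s,\Delta\rangle$, this function decays exponentially. In particular, every damping rule works when $A=0$.
\end{remark}

\subsection{Loops That Gain Energy}
For a Hessian damping, the integral of $\langle M_f\dot x,x-x^*\rangle$ over a closed loop is zero. Our first step is to show that, for any other rule, it can be made negative to first order.

\begin{lemma}\label{L:loop}
Let $n\ge2$, and let $\Phi$ be a damping rule that is not of Hessian type. There exist a point $H_0\in\Sym^n_{++}$ at which $\Phi$ has a derivative $T$, linearly independent vectors $a_1,a_2\in\R^n$, and $\varphi\in C_c^\infty(\R^n)$ such that the ellipse $x_0(\tau)=a_1\cos\tau+a_2\sin\tau$ satisfies
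\begin{equation}\label{gain}
\int_0^{2\pi}\big\langle T[\nabla^2\varphi(x_0)]\,x_0',\,x_0\big\rangle\,d\tau<0.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that a linear map $T:\Sym^n\to\Sym^n$ satisfies
\begin{equation}\label{noleak}
T[ww^*]a=0\quad\text{whenever}\quad\langle w,a\rangle=0.
\end{equation}
By symmetry, $T[ww^*]=c(w)ww^*$ for all $w\neq0$. For independent $w$ and $z$, apply $T$ to the identity
\[
(w+z)(w+z)^*+(w-z)(w-z)^*=2ww^*+2zz^*.
\]
Comparing the coefficients of $wz^*+zw^*$, $ww^*$ and $zz^*$ gives $c(w+z)=c(w-z)=c(w)=c(z)$. Thus $T$ is a multiple of the identity.

By Rademacher's theorem, $\Phi$ is differentiable almost everywhere, and its derivative agrees with the distributional one. Assume that \eqref{noleak} holds at every point of differentiability. In linear coordinates on $\Sym^n$, we then have $\partial_j\Phi_i=c\,\delta_{ij}$ for a locally bounded function $c$. Given $j$, pick $i\ne j$, so that $\partial_jc=\partial_j\partial_i\Phi_i=\partial_i\partial_j\Phi_i=0$ in the sense of distributions. Hence $c$ is a constant $\beta$, and $\Phi(H)=\beta H+C$. Taking $H=tI$ with $t\to0$ and $t\to\infty$ gives $C\succeq0$ and $\beta\ge0$, contrary to the hypothesis.

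There are therefore $H_0$, $w$ and $a_2\perp w$ with $T[ww^*]a_2\ne0$. Choose $a_1$, not parallel to $a_2$, with $\langle T[ww^*]a_2,a_1\rangle<0$. Complete these vectors to a basis $(a_j)$, with coordinate functions $(\pi_j)$. The function
\[
d=\tfrac12\langle w,a_1\rangle(\pi_1^2+\pi_2^2-1)+\sum_{j\ge3}\langle w,a_j\rangle\pi_j
\]
vanishes on the ellipse, and $\nabla d(a_1)=w$. Let $\varphi=\frac12\chi d^2$, where $\chi\ge0$ is a smooth bump with $\chi(a_1)>0$. On the ellipse, $\nabla^2\varphi=\chi\,\nabla d\,\nabla d^*$. If the support of $\chi$ is small, the integrand in \eqref{gain} is nonpositive, and it is negative at $\tau=0$.
\end{proof}

\subsection{A Resonant Linear Problem}\label{Sub:linear}
We next choose a coupling for which this ellipse is almost a trajectory. Let $G_1\in\Sym^n$ and $G_2\in\Sym^m$ be constant matrices with $G=\diag(G_1,G_2)\succeq\alpha I$, where $m\ge2$. Choose $U_1\in\R^{n\times2}$, with range $\operatorname{span}(a_1,a_2)$, and $U_2\in\R^{m\times2}$ such that $U_1^*G_1U_1=U_2^*G_2U_2=I$. For $Z\in\Sym^2$, set
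\[
B_Z=G_2U_2ZU_1^*G_1,\qquad\J_Z=J_{B_Z}.
\]
We work with $2\pi$-periodic functions with values in $\R^{n+m}$, and denote their $L^2$ product by $(\cdot,\cdot)$. Let $\Pi$ be the projection onto the Fourier modes $\pm1$. A solution of $Gp'+\J_Ip=0$ with zero mean takes its values in the range of $\diag(U_1,U_2)$. It follows that these solutions form the four-dimensional space
\[
\N=\{(U_1z,-U_2z')\ :\ z:\R\to\R^2,\ z''=-z\}.
\]
Write $x_0=U_1z_0$, let $s_0=(U_1z_0,-U_2z_0')\in\N$, and define
\[
\Theta(\lambda,Z)=\lambda(s_0''+\theta\J_Is_0')+\J_Zs_0,\qquad(\lambda,Z)\in\R\times\Sym^2.
\]

\begin{lemma}\label{L:linear}
The following hold:
\begin{enumerate}[label=(\roman*)]
\item For $\omega>0$ and continuous $u\perp\N$ with zero mean, the equation
\[
\omega(p-\Pi p)''+Gp'+\J_Ip=u
\]
has a unique $C^2$ solution $p=K_\omega u\perp\N$ with zero mean. It satisfies $\|p\|_{C^1}\le c\|u\|_\infty$ and $\|p''\|_\infty\le c(1+\frac1\omega)\|u\|_\infty$, with $c$ independent of $\omega$. The map $(\omega,u)\mapsto K_\omega u\in C^1$ is continuous.

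\item For every continuous $u$, there is a unique pair $(\lambda[u],Z[u])$ with $\Theta(\lambda[u],Z[u])+u\perp\N$. It depends linearly and continuously on $u$, and $\lambda[u]>0$ if $(u,s_0)<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On the range of $\Pi$, the operator does not depend on $\omega$ and is skew-adjoint, with kernel $\N$. This determines and bounds $\Pi p$. For $|k|\ge2$, the Fourier coefficients must satisfy
\[
(-\omega k^2+ikG+\J_I)\hat p_k=\hat u_k.
\]
Since $G_1^{1/2}U_1$ and $G_2^{1/2}U_2$ are isometries, $\|G^{-1/2}\J_IG^{-1/2}\|\le1$. The imaginary part of the Hermitian product with $\hat p_k$ therefore gives $\alpha(|k|-1)\|\hat p_k\|\le\|\hat u_k\|$. Thus $q=p-\Pi p$ is uniquely determined in $H^1$, and $\|q\|_\infty\le c\|u\|_\infty$. The equation shows that $q\in H^2$, and then that $q\in C^2$. At a maximum point of $\|q'\|$ we have $\langle q'',q'\rangle=0$, whence
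\[
\alpha\|q'\|_\infty\le\|u-\Pi u-\J_Iq\|_\infty.
\]
The bound on $p''$ now follows from the equation. Continuity follows from these bounds and the identity $K_\omega u-K_{\tilde\omega}u=(\tilde\omega-\omega)K_\omega(I-\Pi)(K_{\tilde\omega}u)''$.

(ii) Since $\J_Z$ is skew-symmetric and $\J_Is_0=-Gs_0'$, we have
\[
(\Theta(\lambda,Z),s_0)=\lambda\,\big((\theta G-I)s_0',s_0'\big).
\]
The last factor is positive because $\alpha\theta>1$. If $\Theta(\lambda,Z)\perp\N$, it follows that $\lambda=0$. For $p=(U_1z,-U_2z')\in\N$, an integration by parts then gives
\[
0=(\J_Zs_0,p)=2\int_0^{2\pi}\langle Zz_0,z'\rangle\,d\tau.
\]
Taking $z=-Zz_0'$, we find $Zz_0\equiv0$. Hence $Z=0$, because the values of $z_0$ span $\R^2$. The projection of $\Theta$ onto $\N$ is thus an injective linear map between spaces of dimension four, and all the claims follow.
\end{proof}

\subsection{Convergence Analysis}

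\begin{theorem}\label{T:rigidity}
Let $n,m\ge2$, fix $\alpha,\theta>0$ with $\alpha\theta>1$, and consider \eqref{S} with the damping \eqref{rules}.
\begin{enumerate}[label=(\roman*)]
\item If $\Phi$ and $\Psi$ are of Hessian type, then for every $\gamma>0$ and every problem \eqref{P}, all solutions converge linearly.
\item Otherwise, for every sufficiently small $\gamma>0$, there exist strongly convex $C^\infty$ functions $f,g$ with bounded Hessians, and a matrix $A$ of rank two, for which \eqref{S} has a nonconstant periodic solution.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $\Phi(H)=\beta_fH+C_f$ and $\Psi(H)=\beta_gH+C_g$, apply Remark \ref{R:hessian} with
\[
h(x,y)=\beta_ff(x)+\beta_gg(y)+\tfrac12\langle C_fx,x\rangle+\tfrac12\langle C_gy,y\rangle.
\]

(ii) The system is invariant under the exchange of $(x,f,\Phi,A)$ and $(y,g,\Psi,-A^*)$, so we may assume that $\Phi$ is not of Hessian type. We use a Lyapunov--Schmidt reduction in which the frequency and the coupling are unknowns. Take $H_0,T,\varphi,x_0$ from Lemma \ref{L:loop}, and set
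\[
\eta=\gamma^{1/3},\qquad f(x)=\tfrac12\langle H_0x,x\rangle+\eta\varphi(x),\qquad g(y)=\tfrac12\|y\|^2.
\]
For small $\eta$, the function $f$ is strongly convex, and
\[
E_\eta(x):=\frac{\Phi(\nabla^2f(x))-\Phi(H_0)}{\eta}\longrightarrow E(x):=T[\nabla^2\varphi(x)]\qquad\text{uniformly as }\eta\to0.
\]
Apply Subsection \ref{Sub:linear} with $G_1=\alpha I+\Phi(H_0)$ and $G_2=\alpha I+\Psi(I)$. We look for a solution $t\mapsto s(\omega t)$, where
\[
s=(x,y)=s_0+\eta p,\qquad\omega=\eta\lambda,\qquad A=\frac\omega\gamma B_{I+\eta Z}.
\]
It is enough to make the left-hand side of \eqref{S} constant in time. Indeed, a constant can be cancelled by adding linear terms to $f$ and $g$, and this does not change the damping. After division by $\omega$, that left-hand side is
\[
\omega s''+Gs'+\eta\big(E_\eta(x)x',0\big)+\frac\gamma\omega\big(\nabla f(x),y\big)+\J_{I+\eta Z}(s+\theta\omega s').
\]
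Since $Gs_0'+\J_Is_0=0$, this equals $\eta$ times
\begin{equation}\label{reduced}
\omega(p-\Pi p)''+Gp'+\J_Ip+\Theta(\lambda,Z)+u_0+R_\eta(\lambda,Z,p),
\end{equation}
where $u_0=(E(x_0)x_0',0)$ and
\[
R_\eta=\big(E_\eta(x)x'-E(x_0)x_0',\,0\big)+\frac\eta\lambda\big(\nabla f(x),y\big)-\omega\Pi p+\eta\J_Zp+\theta\omega(\J_Ip'+\J_Zs').
\]

By \eqref{gain}, $(u_0,s_0)<0$, so $\lambda_0:=\lambda[u_0]>0$. Let $\mathcal B$ be a closed ball around $u_0$, in the space of continuous periodic functions, on which $\lambda[u]\ge\lambda_0/2$. For $u\in\mathcal B$ with mean $\bar u$, define
\[
p[u]=-K_{\eta\lambda[u]}\big(\Theta(\lambda[u],Z[u])+u-\bar u\big),\qquad
\mathcal T(u)=u_0+R_\eta(\lambda[u],Z[u],p[u]).
\]
By Lemma \ref{L:linear}, the quantities $\lambda[u]$, $1/\lambda[u]$, $Z[u]$ and $\|p[u]\|_{C^1}$ are bounded on $\mathcal B$, uniformly in $\eta$. Hence $R_\eta\to0$ uniformly, and $\mathcal T$ maps $\mathcal B$ into itself when $\eta$ is small. For fixed $\eta$, the map $\mathcal T$ is continuous. Its image is relatively compact, because the functions $p[u]$ are bounded in $C^2$ and $R_\eta$ is continuous for the $C^1$ norm of $p$.

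Schauder's theorem provides $u=\mathcal T(u)$. For this $u$, the expression \eqref{reduced} equals the constant $\bar u$. When $\eta$ is small, $s_0+\eta p$ is nonconstant and $I+\eta Z$ is invertible, which completes the proof.
\end{proof}

\begin{remark}
In these counterexamples, $g$ is quadratic and $\nabla^2f$ is uniformly as close to $H_0$ as one wishes. If both functions are exactly quadratic, every rule gives a constant damping, and Remark \ref{R:hessian} applies. The failure therefore cannot be detected on quadratic test problems, or by linearizing at $s^*$.
\end{remark}

\begin{remark}
Cheaper safe choices exist if one approximates the functions rather than their Hessians. Let $\Gamma=\alpha I+\nabla^2h(s)$ with $0\preceq\nabla^2h\preceq\beta\nabla^2F$. An example is a fixed subsample, when $f$ and $g$ are sums of convex terms. Under \eqref{tuning}, Lemma \ref{L:energy} and the identity $\langle\nabla F,\Delta\rangle=F+D_F$ show that $V=W-\frac{\xi^2}2\|\Delta\|^2$ satisfies
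\[
\dot V+\xi V\le\tfrac{\xi^3}2\|\Delta\|^2-\gamma\xi D_F+\xi^2D_h\le\tfrac{\xi^3}2\|\Delta\|^2-\gamma_0\xi D_F\le0.
\]
This is the argument of \cite{WP}, and it gives the same rate $F=\bigO(e^{-\alpha t/2})$.
\end{remark}

\section{Inexact Damping II: The Diagonal Case}\label{Sec:diag}
Theorem \ref{T:rigidity}(ii) requires $\gamma$ to be small, and it produces a single orbit. In this section, we remove both restrictions for
\begin{equation}\label{diagrule}
M_f=\beta_f\Diag\nabla^2f(x),\qquad M_g=\beta_g\Diag\nabla^2g(y),
\end{equation}
where $\Diag$ sets the off-diagonal entries to zero. The construction uses the vector $\nn=(1,1,1)/\sqrt3$, for which $\Diag(\nn\nn^*)=I/3$. Curvature across the plane $\nn^\perp$ thus becomes a scalar friction inside that plane, and we can prescribe this friction as a function of position.

\subsection{A Planar Model}
For $p\in\C\setminus\{0\}$, let $c(p)=\re(p/\bar p)$ and $Np=2\bar p-ip$. Consider the system
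\begin{equation}\label{planar}
\big(1-4\eta\,c(p)\big)p'=-q,\qquad q'=p+\eta Np,
\end{equation}
which we write as $\ww'=Y(\ww)$, with $\ww=(p,q)\in\C^2$. We need an instability result that also covers approximate solutions.

\begin{lemma}\label{L:planar}
For every small $\eta>0$, there is a nonempty open set $\Omega\subset\{|p|>1,\ |q|<2|p|\}$ with the following property. If a $C^1$ curve $\ww$ on $[0,\tau_1]$ satisfies $\ww\in\Omega$ and $\|\ww'-Y(\ww)\|\le\eta^2\|\ww\|$ on $[0,\tau_1)$, then $\ww(\tau_1)\in\Omega$ and $|p(\tau_1)|\ge e^{\eta\tau_1/4}$.
\end{lemma}

\begin{proof}
We use first order averaging (see \cite{SVM}). Introduce $z=\frac12(p+iq)=e^{\rho+i\phi}$, $u=(p-iq)/(2\bar z)$ and $\zeta=e^{2i\phi}$, so that $p=z+u\bar z$ and $q=-i(z-u\bar z)$. For $|u|\le\frac15$, substitution gives
\[
\phi'=1+\bigO(\eta),\qquad\rho'=\eta\re Z_1+\bigO(\eta^2),\qquad u'=\eta(Z_2-u\bar Z_1)+\bigO(\eta^2),
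\]
where
\begin{align*}
Z_1&=\big(-2cq+\tfrac i2Np\big)/z=2ic(1-u\bar\zeta)+i(\bar\zeta+\bar u)+\tfrac12(1+u\bar\zeta),\\
Z_2&=\big(-2cq-\tfrac i2Np\big)/\bar z=2ic(\zeta-u)-i(1+\bar u\zeta)-\tfrac12(\zeta+u).
\end{align*}
Denote the mean over $\phi$ by $[\,\cdot\,]$. From the power series
\[
\frac p{\bar p}=\frac{\zeta+u}{1+\bar u\zeta}=u+(1-|u|^2)\zeta+\cdots,
\]
we read off $[c]=\re u$ and $[c\zeta]=[c\bar\zeta]=\frac12(1-|u|^2)$. Therefore
\begin{equation}\label{means}
[Z_1]=\tfrac12+2i\bar u+iu|u|^2,\qquad[Z_2-u\bar Z_1]=-u+iu^2-2i|u|^2+i|u|^4.
\end{equation}
Let $\chi_1(\phi,u)$ and $\chi_2(\phi,u)$ be the integrals from $0$ to $\phi$ of $\re Z_1$ and $Z_2-u\bar Z_1$, after their means have been subtracted. They are smooth, and periodic in $\phi$. Set $\tilde\rho=\rho-\eta\chi_1$ and $\tilde u=u-\eta\chi_2$. For $|\tilde u|\le\frac1{10}$, the formulas \eqref{means} yield
\[
\tilde\rho'\ge0.29\,\eta+\bigO(\eta^2),\qquad|\tilde u'+\eta\tilde u|\le\tfrac\eta2|\tilde u|+\bigO(\eta^2).
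\]
Let $\Omega=\{z\ne0,\ |u|<\frac15,\ |\tilde u|<\frac1{10},\ \tilde\rho>1\}$, and take $\eta$ small. On the closure of $\Omega$, we have $|u|\le\frac19$, hence $|q|<2|p|$ and $|p|\ge\frac12e^{\tilde\rho}$. Along the curve, $\tilde\rho'\ge\eta/4$, and $|\tilde u|'<0$ whenever $|\tilde u|=\frac1{10}$. So the curve cannot reach the boundary of $\Omega$ at time $\tau_1$, and $|p(\tau_1)|\ge\frac12e^{1+\eta\tau_1/4}$.
\end{proof}

\subsection{Divergence Analysis}

\begin{theorem}\label{T:diag}
Let $\alpha,\beta_f,\beta_g,\gamma,\theta,\mu>0$ be arbitrary. There exist $\mu$-strongly convex $C^\infty$ functions $f,g$ on $\R^3$ with bounded Hessians, a matrix $A$, and a nonempty open set of initial conditions, for which the solutions of \eqref{S} with the damping \eqref{diagrule} satisfy $\|x(t)\|\ge c_1e^{c_2t}$ for all $t\ge0$, with $c_1,c_2>0$.
\end{theorem}

\begin{proof}
\emph{Step 1: a symmetric form of the model.} Fix $\chi\in C_c^\infty(\R)$ equal to $1$ on $[-1,1]$. Fix $\eta\le\frac18$ so small that Lemma \ref{L:planar} applies and $2\eta\sup|(\sigma^2\chi(\sigma))''|\le1$. Since $N^2=3I$, the real-linear map $I+\eta N$ is diagonalizable with positive eigenvalues. Thus $I+\eta N=P^{-1}S^2P$, with $P$ invertible and $S$ symmetric positive definite. The change of variables $(p,q)\mapsto(Pp,S^{-1}Pq)$ turns \eqref{planar} into
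\[
\ww'=X(\ww):=\big(-Sq/\ell(p),\ Sp\big),\qquad\ell(p)=1-4\eta\,c(P^{-1}p).
\]
Let $\Omega'$ be the image of $\Omega$. On $\Omega'$, the quantity $|p|$ is bounded away from zero and comparable to $\|\ww\|$, and $X$ has a bounded derivative. Lemma \ref{L:planar} applies to curves in $\Omega'$ with $\|\ww'-X(\ww)\|\le\varepsilon_0\|\ww\|$, for some $\varepsilon_0>0$.

We modify $\ell$ near $p=0$, without affecting $X$ on $\Omega'$, so that $\ell$ is smooth and $|\ell-1|\le4\eta$. By homogeneity, the first and second derivatives of $\ell$ are $\bigO(1/(1+|p|))$.

\emph{Step 2: the problem.} Identify $\nn^\perp$ isometrically with $\C$. Write $x=p+\sigma\nn$ with $p\in\nn^\perp$, and let $q$ be the projection of $y$ onto $\nn^\perp$. For $0<\delta\le\omega\le1$, define
\[
f(x)=\mu\|x\|^2+\frac{3\sigma^2}{2\beta_f\omega^2}\Big(1+(\ell(p)-1)\chi(\sigma/\delta)\Big),\qquad
g(y)=\frac\mu2\|y\|^2+\frac{3\langle y,\nn\rangle^2}{2\beta_g\omega^2},\qquad Ax=\frac{Sp}{\gamma\omega}.
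\]
From now on, the constants in $\bigO(\cdot)$ do not depend on $\omega$ or $\delta$. By the choice of $\eta$, the second term of $f$ is convex in $\sigma$. Its other second derivatives are $\bigO(\delta/\omega^2)$. Given $\omega$, we can thus fix $\delta$ so that $\nabla^2f\succeq\mu I$. Both Hessians are bounded, so all solutions are global. For $|\sigma|\le\delta$, we have
\begin{gather*}
\nabla f(x)=2\mu x+\frac3{\beta_f\omega^2}\Big(\ell\sigma\nn+\frac{\sigma^2}2\nabla\ell\Big),\\
M_f=\Big(2\mu\beta_f+\frac\ell{\omega^2}\Big)I+\frac\sigma{\omega^2}Q(x),\qquad M_g=\Big(\mu\beta_g+\frac1{\omega^2}\Big)I,
\end{gather*}
where $Q=3\Diag(\nabla\ell\,\nn^*+\nn\,\nabla\ell^*+\frac\sigma2\nabla^2\ell)=\bigO(1/(1+|p|))$.

\emph{Step 3: an invariant open set.} Let primes denote derivatives with respect to $\tau=\omega t$. Set $d=\ww'-X(\ww)$, $\nu=\beta_f/(3\gamma)$ and $\psi=\sigma+\nu\dot\sigma$. The conditions
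\begin{equation}\label{trap}
\ww\in\Omega',\qquad\|d\|^2<\omega\|\ww\|^2,\qquad\sigma^2+\omega\psi^2<\omega\delta^2
\end{equation}
define a nonempty open subset of the phase space. On its closure,
\[
|\sigma|\le\delta,\qquad\dot\sigma=\bigO(\omega),\qquad\ww'=\bigO(|p|),\qquad Q\dot x=\bigO(\omega).
\]
We claim that, for small $\omega$, none of the conditions \eqref{trap} can fail at a first exit time. For the first one, this is Lemma \ref{L:planar}, provided that $\sqrt\omega\le\varepsilon_0$.

For the second one, project both equations of \eqref{S} onto $\nn^\perp$ and multiply by $\omega$. This gives
\[
\omega^3p''+\ell p'+Sq=\bigO(\omega\|\ww\|),\qquad\omega^3q''+q'-Sp=\bigO(\omega\|\ww\|).
\]
Hence $\omega^3d'=-\diag(\ell,1)\,d+\bigO(\omega\|\ww\|)$. Since $\ell\ge\frac12$, at a point where $\|d\|^2=\omega\|\ww\|^2$ we get
\[
\tfrac{\omega^3}2\big(\|d\|^2-\omega\|\ww\|^2\big)'\le\big(-\tfrac\omega2+\bigO(\omega^{3/2})\big)\|\ww\|^2<0.
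\]

For the third one, the component of the primal equation along $\nn$ is $\ddot\sigma+k_1\dot\sigma+k_0\sigma=0$, with
\[
k_1=\alpha+2\mu\beta_f+\frac\ell{\omega^2},\qquad k_0=2\gamma\mu+\frac\ell{\nu\omega^2}+\frac{\langle Q\dot x,\nn\rangle}{\omega^2}.
\]
Equivalently, $\dot\sigma=(\psi-\sigma)/\nu$ and $\dot\psi=-(k_1-\frac1\nu)\psi+(k_1-\frac1\nu-\nu k_0)\sigma$. Here $k_1\ge1/(2\omega^2)$ and $k_1-\nu k_0=\bigO(1/\omega)$. For small $\omega$, it follows that
\[
\frac12\frac d{dt}(\sigma^2+\omega\psi^2)\le-\frac{\sigma^2}\nu+\bigO(1)|\sigma\psi|-\frac{\psi^2}{3\omega},
\]
which is negative unless $\sigma=\psi=0$. This proves the claim.

A solution that starts in \eqref{trap} therefore stays there, and Lemma \ref{L:planar} gives $\|x(t)\|\ge|p|\ge c_1e^{\eta\omega t/4}$.
\end{proof}

\begin{remark}
The modulus of strong convexity of $g$ is exactly $\mu$, so the tuning \eqref{tuning} is the correct one for this problem. With the full Hessians, the same initial conditions give the accelerated rate of \cite{WP}. With $M_f=M_g=0$, they give linear convergence, by Remark \ref{R:hessian}. The divergence is thus caused by adding a positive definite damping. The proof applies without change to the rule $H\mapsto\frac13(\operatorname{tr}H)I$.
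\end{remark}

\section{Inexact Damping III: Bounded Relative Errors}\label{Sec:errors}
We now let $M_f(t)$ and $M_g(t)$ be arbitrary continuous symmetric matrices, and only assume that they are close to the Hessian damping. Given $\beta>0$, we say that the damping is \emph{$\varepsilon$-accurate} along a solution $s:[0,\infty)\to\R^{n+m}$ of \eqref{S} if
\begin{equation}\label{accurate}
(1-\varepsilon)G\preceq\Gamma(t)\preceq(1+\varepsilon)G\quad\text{for all }t,\qquad\text{where }G=\alpha I+\beta\nabla^2F(s(t)).
\end{equation}
If $A=0$, every $\varepsilon<1$ is harmless, by Remark \ref{R:uncoupled}.

\subsection{The Exact Tolerance}

\begin{theorem}\label{T:tolerance}
Let $\alpha>\xi$, $\beta,\gamma>0$ and $0<\mu<L$. Define
\[
a=1-\frac\xi{\alpha+\beta\mu},\qquad b=\frac{\gamma\mu}{\xi(\alpha+\beta L)},\qquad k=\min\Big(b,\frac a2\Big),\qquad\varepsilon_*=2\sqrt{k(a-k)}.
\]
Consider the problems \eqref{P} with $\mu I\preceq\nabla^2f,\nabla^2g\preceq LI$.
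\begin{enumerate}[label=(\roman*)]
\item If $\varepsilon\le\varepsilon_*$, every solution with an $\varepsilon$-accurate damping converges to $s^*$. If $\varepsilon<\varepsilon_*$, it converges linearly.
\item If $\varepsilon>\varepsilon_*$, one of these problems, with $n=m=2$, has a nonconstant periodic solution with an $\varepsilon$-accurate damping.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Lemma \ref{L:energy} with $h=\beta F$, and let $0<j\le k$. By \eqref{accurate},
\begin{align*}
|\langle(\Gamma-G)\dot s,v\rangle|&\le\varepsilon\|\dot s\|_G\|v\|_G\le\frac{\varepsilon^2}{4j}\|\dot s\|_G^2+j\|v\|_G^2\\
&=\Big(\frac{\varepsilon^2}{4j}+j\Big)\|\dot s\|_G^2+2j\xi\dot D+j\xi^2\|\Delta\|_G^2.
\end{align*}
The middle term is a derivative, so we move it into the energy and set $V=W-2j\xi D$. Since $1-2j\ge1-a$ and $D\ge\frac{\alpha+\beta\mu}2\|\Delta\|^2$, we still have $V\ge\frac12\|v\|^2+\gamma F$. Using $\xi\|\dot s\|^2\le(1-a)\|\dot s\|_G^2$, we obtain
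\[
\dot V\le-\Big(a-j-\frac{\varepsilon^2}{4j}\Big)\|\dot s\|_G^2-\Lambda_j(s),
\]
where
\begin{equation}\label{Lambda}
\Lambda_j(s):=\gamma\xi\langle\nabla F,\Delta\rangle-j\xi^2\|\Delta\|_G^2\ge(b-j)\xi^2(\alpha+\beta L)\|\Delta\|^2.
\end{equation}
If $\varepsilon<\varepsilon_*$, take $j$ slightly smaller than $k$. Both coefficients are then positive, so $\dot V\le-cV$ for some $c>0$.

If $\varepsilon=\varepsilon_*$, take $j=k$, so that $\dot V\le-\Lambda_k(s)$. For $\Delta\ne0$, the inequality \eqref{Lambda} is strict. Indeed, $\langle\nabla F,\Delta\rangle=\mu\|\Delta\|^2$ forces $\langle\nabla^2F(s)\Delta,\Delta\rangle=\mu\|\Delta\|^2<L\|\Delta\|^2$, by continuity of the Hessian on the segment $[s^*,s]$. Now $s$ and $\dot s$ are bounded, so the integrable function $\Lambda_k(s(t))$ is uniformly continuous and tends to zero. Hence $s(t)\to s^*$.

(ii) Identify $\R^2$ with $\C$. Let $\phi$ be smooth, with $\phi(0)=\phi'(0)=0$, $\mu\le\phi''\le L$, $\phi''(1)=L$, and $\phi''=\mu$ outside a short interval around $1$. Set $f=g=\phi(|\cdot|)$, which belongs to the required class. By shortening the interval, we can make $\nu:=\phi'(1)$ as close to $\mu$ as we wish.

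Consider $x(t)=e^{i\omega t}$ with $\omega>0$, and set $v_0=\dot x+\xi x$ and $G_0=\alpha I+\beta\nabla^2f(x)$. Then $\nabla f(x)=\nu x$, $G_0x=(\alpha+\beta L)x$ and $G_0\dot x=(\alpha+\beta\nu)\dot x$. Thus
\[
\delta:=\frac{\langle\ddot x+G_0\dot x+\gamma\nabla f(x),v_0\rangle}{\|\dot x\|_{G_0}\|v_0\|_{G_0}}
=\frac{(\alpha+\beta\nu-\xi)\omega^2+\gamma\xi\nu}{\sqrt{(\alpha+\beta\nu)\omega^2}\,\sqrt{(\alpha+\beta\nu)\omega^2+(\alpha+\beta L)\xi^2}}
\]
is a positive constant. At $\nu=\mu$, the right-hand side equals
\[
(a-b)z+\frac bz,\qquad\text{where}\quad z=\Big(1+\frac{(\alpha+\beta L)\xi^2}{(\alpha+\beta\mu)\omega^2}\Big)^{-1/2}.
\]
As $\omega$ varies, $z$ ranges over $(0,1)$. The infimum is $2\sqrt{b(a-b)}$ if $2b<a$, and $a$ otherwise, so it equals $\varepsilon_*$. We can therefore choose $\omega$, and then $\phi$, so that $\delta<\varepsilon$.

Let $S(t)$ be the orthogonal reflection that exchanges the unit vectors in the directions of $G_0^{1/2}\dot x$ and $G_0^{1/2}v_0$. Define $M_f$ by
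\[
\alpha I+M_f=G_0-\delta\,G_0^{1/2}SG_0^{1/2}.
\]
This matrix lies between $(1-\delta)G_0$ and $(1+\delta)G_0$. By the definition of $\delta$, the vector $\ddot x+\alpha\dot x+M_f\dot x+\gamma\nabla f(x)$ is orthogonal to $v_0$. It thus equals $i\gamma\theta\sigma v_0$ for a real number $\sigma$, which is constant by rotational symmetry. With $A=\sigma I$ and $y=-ix$, this is the first equation of \eqref{S}. Multiplying it by $-i$ gives the second one, with $M_gu=-iM_f(iu)$.
\end{proof}

\begin{remark}
Let $\kappa=(\alpha+\beta L)/(\alpha+\beta\mu)$. Under \eqref{tuning}, we have $b=a/\kappa$, so that
\[
\varepsilon_*=\frac{\alpha+2\beta\mu}{\alpha+\beta\mu}\cdot\frac{\sqrt{\kappa-1}}\kappa\qquad\text{for }\kappa\ge2.
\]
For $\gamma_0=1$ and $\beta=1/\sqrt L$, this gives $\varepsilon_*\sim\sqrt2\,(\mu/L)^{1/4}$ as $L/\mu\to\infty$. No fixed relative accuracy is enough for all condition numbers. Rotating trajectories also serve as extremal examples for the heavy ball method and its flow \cite{GTD,PT}.
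\end{remark}

\subsection{Vanishing Viscosity}
Finally, consider
\begin{equation}\label{AVD}
\left\{
\begin{array}{lcl}
\ddot x+\frac\alpha t\dot x+M_f\dot x+\big(\gamma+\frac rt\big)\nabla_x\Lag(x,y+\theta t\dot y)&=&0,\\[3pt]
\ddot y+\frac\alpha t\dot y+M_g\dot y-\big(\gamma+\frac rt\big)\nabla_y\Lag(x+\theta t\dot x,y)&=&0.
\end{array}\right.
\end{equation}
With $\diag(M_f,M_g)=\beta\nabla^2F(s)$, $\alpha\ge3$, $r\ge\beta$ and $\theta=1/(\alpha-1)$, the gap is $\bigO(t^{1-\alpha})$, and no upper bound on the Hessians is needed \cite[Theorem 12]{WP}. In that generality, no relative error is tolerated, however fast it decays.

\begin{theorem}\label{T:AVD}
Let $\alpha,\beta,\gamma,r,\theta,t_0>0$, and let $\varepsilon:[t_0,\infty)\to(0,1)$ be continuous. There exist strongly convex $C^\infty$ functions $f,g$ on $\R^2$, and continuous symmetric matrices $M_f(t),M_g(t)$, such that \eqref{AVD} with $A=4I$ has an exponentially growing solution along which
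\[
(1-\varepsilon(t))\,\beta\nabla^2F(s)\preceq\diag(M_f,M_g)\preceq(1+\varepsilon(t))\,\beta\nabla^2F(s).
\]
\end{theorem}

\begin{proof}
Let $x(t)=e^{(1+i)\phi(t)}\in\C$, where
\[
\ddot\phi+\dot\phi^2+\Big(\frac\alpha t+2\beta\Big)\dot\phi=\gamma+\frac rt,\qquad\phi(t_0)=0,\quad\dot\phi(t_0)=1.
\]
Uniformly in $t\ge t_0$, we have $\ddot\phi>0$ when $\dot\phi$ is small and $\ddot\phi<0$ when $\dot\phi$ is large. Thus $\dot\phi$ stays between two positive constants, and $|x|$ grows exponentially. The equation for $\phi$ states that
\[
R:=\ddot x+\Big(\frac\alpha t+2\beta\Big)\dot x+\Big(\gamma+\frac rt\Big)\big(2x-4i(x+\theta t\dot x)\big)
\]
is orthogonal to $\dot x$. Hence $R=\varrho(t)\,i\dot x$ for a continuous real function $\varrho$.

The function $d(x)=\sin(\arg x-\log|x|)$ vanishes on this spiral, and its gradient there is nonzero and normal to it. For $k\ge0$, let $\chi_k\ge0$ be smooth, supported in $\{e^{k-1}<|x|<e^{k+2}\}$, and equal to $1$ on $\{e^k\le|x|\le e^{k+1}\}$. Given numbers $q_k>0$, define
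\[
f(x)=|x|^2+\sum_{k\ge0}q_k\chi_k(x)\psi_k(d(x)),\qquad\psi_k(u)=\delta_k\Big(\sqrt{\delta_k^2+u^2}-\delta_k\Big).
\]
We have $0\le\psi_k(u)\le\delta_k|u|$, $|\psi_k'|\le\delta_k$, $\psi_k''\ge0$ and $\psi_k''(0)=1$. The Hessian of the $k$-th term is therefore bounded below by $-C_kq_k\delta_kI$, with $C_k$ independent of $q_k$ and $\delta_k$. Whatever the $q_k$, we can choose the $\delta_k>0$ so that $\nabla^2f\succeq I$.

Let $\mathbf t=\dot x/|\dot x|$ and $\mathbf m=i\mathbf t$, regarded as vectors of $\R^2$. On the spiral, $\nabla f(x)=2x$ and $\nabla^2f(x)=2I+q\,\mathbf m\mathbf m^*$, where $q\ge q_k|\nabla d|^2$ for $k\le\phi\le k+1$. Set
\[
M_f=\beta\nabla^2f(x)-\varrho\,(\mathbf m\mathbf t^*+\mathbf t\mathbf m^*).
\]
Then $M_f\dot x=2\beta\dot x-R$, so the first equation of \eqref{AVD} holds with $y=-ix$. The relative error of $M_f$ is $|\varrho|/(\beta\sqrt{2(2+q)})$. Since $\varrho$ does not depend on the $q_k$, this is at most $\varepsilon(t)$ if each $q_k$ is large enough. The second equation holds with $g(y)=f(iy)$ and $M_gu=-iM_f(iu)$.
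\end{proof}

\section{Conclusions}
Coupling removes the freedom that minimization leaves in the choice of a geometric damping. Among functions of the Hessian, only $\beta H+C$ is safe for all problems and all $\gamma$. The diagonal approximation can diverge from an open set under any tuning, and the admissible relative error is exactly $\varepsilon_*$. We have not classified the rules that are safe at one fixed tuning, and Theorem \ref{T:tolerance} shows that there are more of them once $\mu$ and $L$ are prescribed. We also do not know whether the periodic orbits of Theorem \ref{T:rigidity} can always be made attracting, or whether that theorem extends to the case in which the other variable is scalar.

\end{document}
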